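# CONGESTED JKO SCHEMES WITH ESTIMATED GEOMETRY: FROM HELE-SHAW FLOW TO COULOMB REPULSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Which flow does a JKO scheme compute when its inverse ground metric is estimated without bias? We answer this for a crowd with a hard density constraint in a quadratic potential, using unregularized transport on the full Wasserstein space. For every trace-normalized unbiased estimator, singular or not, and every bounded initial set, the scheme converges to a unique free-boundary flow with one pressure for each value of the estimate. This flow determines the entire law of the estimator. Large batches recover Hele-Shaw flow. With one Gaussian observation per step and convex data, the limit is exactly the Newtonian aggregation equation: estimation noise turns contact pressure into Coulomb repulsion. The identification yields theorems about that deterministic equation. In every dimension, convex spreading patches stay convex and are superadditive under Minkowski addition. After volume normalization, their surface area, mixed volumes, first Dirichlet eigenvalue, and torsional rigidity are all monotone.

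## 1 Introduction

An unbiased geometry estimate can change the type of equation that a variational scheme solves. Anonymous (2027) studies Jordan–Kinderlehrer–Otto (JKO) steps whose Mahalanobis metric is re-estimated from each batch. In smooth finite-dimensional models, that paper isolates a leading-order bias caused by the response of the optimal plan. Its nonzero examples use fixed entropic regularization. *What does plan response do to a Wasserstein flow with no regularization and no small-noise assumption?*

For a smooth energy on the full Wasserstein space, the velocity is formally $-M\nabla(\delta F/\delta\rho)$, where the *mobility* $M$ is the inverse metric. This is linear in $M$, which suggests that an unbiased mobility removes the drift. A density constraint defeats that remedy. Its pressure is recomputed for each estimate, so the velocity depends nonlinearly on $M$.

We prove three results for congested transport in a quadratic potential:

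- **Effective dynamics.** The scheme converges to a well-posed flow for any batch size and any bounded measurable initial set. Each step preserves convexity, and so does the limit. Different estimator laws give different flows (Theorems 1–3).
- **An exact Coulomb limit.** With one observation per step, a convex crowd follows the Newtonian aggregation equation. The frozen-plan control only translates it, so all change of shape is plan response (Theorem 4; Proposition 5).
- **Geometry of Newtonian patches.** The spreading patch flow preserves convexity, satisfies a Brunn–Minkowski inclusion, and improves the classical isoperimetric quantities simultaneously (Theorem 6).

**Relation to existing work.** Maury et al. (2010) applied the scheme of Jordan et al. (1998) to congested crowds. Alexander et al. (2014) identified the resulting patch evolution with Hele-Shaw flow. Deng et al. (2026) homogenize JKO schemes with deterministic, spatially oscillating metrics. Mielke et al. (2023) show that alternating two dissipation mechanisms adds their mobilities when the subdifferential is single-valued, and give a finite-dimensional counterexample otherwise. We determine the limit in an infinite-dimensional multivalued problem.

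For Newtonian patches, Bertozzi et al. (2012) prove well-posedness and $L^1$ convergence to a spreading ball. Boundary regularity persists (Bertozzi et al., 2016; Cantero & Magaña, 2026). We know of no earlier proof of the geometric properties in Theorem 6. They come from continuous Steiner symmetrization (Pólya & Szegő, 1951; Brock, 2000). Carrillo et al. (2019) use that deformation as a test variation for aggregation energies. Here its average over directions is the evolution itself. Huang et al. (2025) study other deformations with monotone shape functionals, and Burchard & Fortier (2013) study complete symmetrizations in random directions.

Several tools are borrowed. The projection structure and order property of a step are known for a nonsingular metric (Alexander et al., 2014; De Philippis et al., 2016; Jacobs et al., 2020). Uniqueness adapts the doubling of variables of Carrillo (1999). Identifying the pressure from the growth of the saturated set is in the spirit of Mellet et al. (2017). Convexity uses the envelope method of Alvarez et al. (1997). The square root in that proof is suggested by the concavity of torsion functions (Kennington, 1985) and porous-medium pressures (Daskalopoulos et al., 2001).

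## 2 The Estimator and the Congested Model

Fix $d\ge2$. A *patch* is a bounded measurable subset of $\mathbb R^d$ of positive volume. We identify it with its indicator and ignore null sets. Masses are not normalized, and $D_R$ is the closed centered ball of radius $R$. The energy is

$$F(\rho)=\tfrac12\int|x|^2\rho\,dx\quad\text{if }0\le\rho\le1,\qquad F(\rho)=+\infty\quad\text{otherwise.}$$

For $M\succeq0$, let $c_M(z)=\sup_\xi\{2\xi\cdot z-\xi\cdot M\xi\}$. This equals $z\cdot M^{-1}z$ on the range of $M$ and $+\infty$ elsewhere. With $W_M^2$ the optimal transport cost for $c_M(x-y)$, the update is

$$\mathsf R_{\tau,M}K=\arg\min_\rho\Big\{F(\rho)+\frac{W_M^2(\rho,\mathbf 1_K)}{2\tau}\Big\}.\tag{1}$$

**Assumption 1 (Unbiased mobility and independent refresh).** The matrices $M_0,M_1,\dots$ are independent with common law $Q$ on $\mathcal M=\{M\succeq0:\operatorname{tr}M=d\}$, and $\mathbb EM=I$.

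The scheme is $K^\tau_{k+1}=\mathsf R_{\tau,M_k}K^\tau_k$ with $K_0^\tau=K_0$. We put $K^\tau(t)=K^\tau_{\lfloor t/\tau\rfloor}$. The population scheme has $Q=\delta_I$. Our main example uses $B$ independent standard Gaussian features:

$$\widehat M_B=d\,\frac{\sum_{i\le B}Z_iZ_i^\top}{\sum_{i\le B}|Z_i|^2}.\tag{2}$$

It satisfies Assumption 1 for every $B\ge1$ and is singular when $B<d$.

**The pressure of a patch.** Write $\nabla_M=M^{1/2}\nabla$ and $\Delta_M=\operatorname{tr}(MD^2)$. Let

$$H_M(K)=\{u\in L^2(\mathbb R^d):\ \nabla_Mu\in L^2,\ u=0\text{ a.e. outside }K\}.$$

Every $M\in\mathcal M$ has an eigenvalue at least one. Hence $\|u\|_2\le2R\|\nabla_Mu\|_2$ when $K\subset D_R$, and $H_M(K)$ is a Hilbert space with norm $\|\nabla_Mu\|_2$. The *pressure* $p_{M,K}\in H_M(K)$ is the unique solution of

$$\int\nabla_Mp_{M,K}\cdot\nabla_Mu=d\int u\qquad\text{for all }u\in H_M(K).\tag{3}$$

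The Sobolev chain rule applies on slices parallel to the range of $M$. Testing with the negative part gives $p_{M,K}\ge0$. For convex $K$, dilation and mollification show that it suffices to test with $C_c^\infty(\operatorname{int}K)$.

## 3 Geometry of a JKO Endpoint

In the following statement, $C$ depends only on $d$ and $R$. Norms of smooth test functions $\zeta$ are taken on $D_R$.

**Theorem 1 (Endpoint structure and convexity).** *Let $\tau>0$, $M\in\mathcal M$, and let $K\subset D_R$ be a patch. The minimizer in (1) is unique. It is a patch $K'\subset D_R$ with $|K'|=|K|$, and the following hold.*

*(a) The update preserves inclusion, and $\mathsf R_{\tau,M}(K+z)=K'+(I+\tau M)^{-1}z$.*

*(b) There is a nonnegative $p\in H_M(K')$ with $\|\nabla_Mp\|_2\le C$ and $\Delta_Mp+d\mathbf 1_{K'}\ge0$ in distributions, such that*

$$\Big|\int_{K'}\zeta-\int_K\zeta+\tau\int_KMx\cdot\nabla\zeta-\tau\int p\,\Delta_M\zeta\Big|\le C\tau^2\|\zeta\|_{C^2}.\tag{4}$$

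*Moreover,*

$$\Big|\int_{K'}\zeta-\int_K\zeta\Big|\le C\tau\|\nabla\zeta\|_\infty.\tag{5}$$

*(c) If $K$ is convex, then $K'$ is convex.*

Part (c) is the new geometric statement. It rests on the fact that the Wasserstein projection of an overfilled convex patch onto $\{\rho\le1\}$ is convex. The proof lifts the pressure to a union of balls in $\mathbb R^{d+1}$. It then shows that taking the convex hull cannot add volume to the patch (Appendix A.2).

## 4 From Endpoints to Effective Dynamics

The limiting equation averages the pressure flux over the estimator:

$$\partial_t\mathbf 1_{K_t}=\nabla\cdot(x\,\mathbf 1_{K_t})+\mathbb E\big[\Delta_M\,p_{M,K_t}\big].\tag{6}$$

A *solution* is an $L^1$-continuous path of patches that is uniformly bounded on finite time intervals and satisfies (6) in distributions. For $Q=\delta_I$, this is Hele-Shaw flow with drift. For a general law, all the pressures share one free boundary.

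**Theorem 2 (Effective flow for every estimator).** *Under Assumption 1, equation (6) has exactly one solution starting from each patch $K_0$. For every $T<\infty$,*

$$\mathbb E\sup_{t\le T}|K^\tau(t)\,\triangle\,K_t|\longrightarrow0\qquad(\tau\downarrow0).\tag{7}$$

*The flow preserves volume, inclusion, and convexity. Any two solutions satisfy $|K_t\triangle L_t|\le|K_0\triangle L_0|$. Along any sequence of laws with $\mathbb E\|M-I\|\to0$, the solutions converge in $C([0,T];L^1)$ to the population solution.*

No regularity of $\partial K_0$ is assumed. The smooth averaging theorem of Anonymous (2027) does not apply here, because $p_{M,K}$ is not even continuous in $K$ for the $L^1$ distance. A thin crack can change it by a fixed amount. We pass only a one-sided inequality to the limit, and then recover (3) from the evolution equation.

### 4.1 What the limit retains of the estimator

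**Theorem 3 (The flow determines the law).** *Under Assumption 1, the ellipsoids $K_t=\{x:(x-b_t)\cdot S_t^{-1}(x-b_t)\le1\}$ solve (6) when*

$$\dot b=-b,\qquad\dot S=-2S+2d\;\mathbb E\Big[\frac{M}{\operatorname{tr}(MS^{-1})}\Big].\tag{8}$$

*Two laws that generate the same flow on ellipsoids are equal. If $Q\ne\delta_I$, no fixed Mahalanobis metric generates the flow (6). For the estimator (2), the linearization of (8) at $S=I$ in trace-free directions is*

$$\dot X=-\frac{2Bd}{Bd+2}\,X.\tag{9}$$

The center therefore relaxes at the population rate, while the shape relaxes too slowly at every finite batch size. Even matching all moments of $M$ up to a fixed order does not make two estimators dynamically equivalent.

## 5 One Observation per Step

For $B=1$, the mobility is $d\,\theta\theta^\top$ with $\theta$ uniform on the sphere. Mass then moves only along lines parallel to $\theta$.

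For a convex body $K$ and $\sigma\in[-1,1]$, define $K^{\theta,\sigma}$ by sliding each chord parallel to $\theta$ so that the $\theta$-coordinate of its midpoint is multiplied by $\sigma$. The value $\sigma=0$ gives the Steiner symmetral. Let $N$ be the Newtonian kernel, so that $\nabla N(x)=x/(|\mathbb S^{d-1}||x|^d)$.

**Theorem 4 (Congestion becomes Coulomb repulsion).** *For a convex body $K$,*

$$\mathsf R_{\tau,\,d\theta\theta^\top}K=K^{\theta,\,1/(1+d\tau)}.\tag{10}$$

*If $K_0$ is convex and the estimator is $\widehat M_1$, the limit $\rho_t=\mathbf 1_{K_t}$ in Theorem 2 solves*

$$\partial_t\rho+\nabla\cdot\big(\rho\,(d\,\nabla N*\rho-x)\big)=0.\tag{11}$$

Equation (11) is the Euclidean Wasserstein gradient-flow equation of

$$\tfrac12\int|x|^2\rho-\tfrac d2\iint N(x-y)\rho(x)\rho(y).$$

The scheme minimizes an energy with a constraint and no interaction. Its limit has a long-range interaction and no constraint.

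We can now evaluate the frozen-plan comparison of Anonymous (2027) exactly. For each candidate $\rho$, that control replaces $W_M^2(\rho,\mathbf 1_K)$ by $\int c_M(x-y)\,d\pi_\star$. Here $\pi_\star$ is the optimal plan between the same marginals for the population geometry $M=I$.

**Proposition 5 (Frozen plans cannot change the shape).** *For a convex body $K$ and $M=d\,\theta\theta^\top$, the frozen-plan update is a translate of $K$.*

### 5.1 Consequences for Newtonian patches

Consider the deterministic spreading equation

$$\partial_sf+\nabla\cdot(f\,\nabla N*f)=0,\qquad f(0)=\mathbf 1_K.\tag{12}$$

It has a unique bounded, compactly supported weak solution, of the form $f(s)=(1+s)^{-1}\mathbf 1_{\Phi_s(K)}$ (Bertozzi et al., 2012). A change of variables converts (11) into (12). Properties of the elementary step (10) therefore pass to $\Phi_s$.

**Theorem 6 (Convexity and isoperimetry of spreading patches).** *Let $K,L\subset\mathbb R^d$ be convex bodies and let $s\ge0$.*

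*(a) The set $\Phi_s(K)$ is convex.*

*(b) If $K\subset L$, then $\Phi_s(K)\subset\Phi_s(L)$. For any $K$ and $L$,*

$$\Phi_s(K)+\Phi_s(L)\subset\Phi_s(K+L).$$

*(c) Along the constant-volume bodies $(1+s)^{-1/d}\Phi_s(K)$, the surface area, all other intrinsic volumes, the first Dirichlet eigenvalue, and the Newtonian capacity (for $d\ge3$) are nonincreasing. The torsional rigidity is nondecreasing. The mixed volume of any $d$ bodies evolving in this way is nonincreasing.*

By (a), the known $L^1$ convergence of the normalized patch to a ball becomes Hausdorff convergence for convex data. A single autonomous, rotation-equivariant equation thus carries every convex body to a ball, and none of the deficits in the isoperimetric, Urysohn, Faber–Krahn, and Saint-Venant inequalities increases along the way.

**Scope.** The proofs use the quadratic potential, saturated initial data, and spatially constant metrics. We give no rate in (7). Theorem 2 covers nonconvex patches, but the Coulomb identification uses the fact that each line meets the patch in a single chord.

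## 6 Conclusion

Under congestion, an unbiased mobility and a vanishing step do not recover the population flow. The limit is the system (6), which retains the full distribution of the estimate. On convex sets, the batch size connects two classical models: Newtonian aggregation at $B=1$ and Hele-Shaw flow as $B\to\infty$. The one-observation scheme also serves as a method of proof, transferring symmetrization inequalities to the Newtonian patch equation.

## A Projections and Endpoints

### A.1 The Euclidean projection

**Lemma 7.** *Let $Y$ be a patch and $a>1$. The $W_2$ projection of $a\mathbf 1_Y$ onto $\{0\le\rho\le1\}$ is unique. It equals $\mathbf 1_U$, where $U=\{g>0\}$ is bounded and*

$$g(x)=\max_{y\in\overline Y}\{\psi(y)-\tfrac12|x-y|^2\}\tag{13}$$

*for a continuous $\psi$. Put $\pi=\max(g,0)$ and $u=\frac12|x|^2+\pi$. Then $u$ is convex, $\nabla u$ pushes $\mathbf 1_U$ to $a\mathbf 1_Y$, and $\det D^2u=1/a$ a.e. in $U$. The set $U$ increases with $Y$.*

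*Proof.* Choose $r$ with $|D_r|>a|Y|$, and a closed ball $D$ containing the closed $r$-neighborhood of $\overline Y$. First restrict $\rho$ to $D$.

Apply the minimax theorem to the Kantorovich dual, with potentials uniformly bounded and Lipschitz. It gives a minimizer $\rho$ and optimal potentials $(-g,\psi)$ such that $\rho$ maximizes $\int g\rho$ among admissible densities of mass $a|Y|$. Taking a $c$-transform preserves these properties and gives (13). After shifting the potentials by a constant, $\rho=1$ on $D\cap\{g>0\}$ and $\rho=0$ on $\{g<0\}$.

Every ball of radius $r$ centered in $\overline Y$ contains a point with $g\le0$. Thus $\psi\le r^2/2$, and $g<0$ outside $D$. The same potentials therefore certify optimality on all of $\mathbb R^d$.

The optimal map $x+\nabla g$ is a.e. invertible, because both marginals are absolutely continuous. It is the identity a.e. on $\{g=0\}$. On $\{g=0,\rho>0\}$ we would therefore have $\rho=a\mathbf 1_Y$, which is impossible. Hence $\rho=\mathbf 1_U$. Any other minimizer also maximizes $\int g\rho$, so it equals $\mathbf 1_U$.

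The function $u$ is a maximum of convex functions. The determinant identity is the a.e. Jacobian equation for gradients of convex functions (McCann, 1997).

Finally, let $Y\subset Y'$, with primes marking the objects for $Y'$. Put $O=\{u>u'\}$, so that $O\subset U$. Suppose $x=\nabla u^*(y)\in O$ and $x'=\nabla u'^*(y)$. Then

$$u'(x')-y\cdot x'\le u'(x)-y\cdot x<u(x)-y\cdot x\le u(x')-y\cdot x',$$

so $x'\in O$. It follows that

$$|O|=a\,|\{y\in Y:\nabla u^*(y)\in O\}|\le a\,|\{y\in Y':\nabla u'^*(y)\in O\}|=|O\cap U'|.$$

Since $U\setminus U'\subset O$, this proves $|U\setminus U'|=0$. □

### A.2 Convexity of the projection

**Lemma 8.** *If $Y$ is a convex body, the set $U$ in Lemma 7 is convex up to a null set.*

*Proof.* Put $\phi=\sqrt{2\pi}$ and $V=\operatorname{conv}\overline U$. We show that $|V|\le a|Y|=|U|$.

**Lifting to balls.** By (13), the compact set

$$\widehat U=\{(x,s):x\in\overline U,\ |s|\le\phi(x)\}$$

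is a union of closed balls, possibly of radius zero, centered in $Y\times\{0\}$. A Minkowski combination of balls is a ball, and $Y$ is convex. Hence $\operatorname{conv}\widehat U$ is also such a union.

Let $\bar\phi:V\to[0,\infty)$ describe its upper boundary. This function is concave, and positive on $\operatorname{int}V$. Set $\bar\pi=\bar\phi^2/2$ and $\bar u=\frac12|x|^2+\bar\pi$.

For $x\in\operatorname{int}V$, one of the balls contains $(x,\bar\phi(x))$. If its center is $(y,0)$ and its radius is $w$, then $\bar\pi\ge\frac12(w^2-|\cdot-y|^2)$ on $V$, with equality at $x$. So $\bar u$ has a supporting affine function of slope $y\in Y$ at every interior point. Consequently $\bar u$ is convex on $\operatorname{int}V$ and

$$\partial\bar u(\operatorname{int}V)\subset Y.\tag{14}$$

**The determinant of the envelope.** Fix $A\succ0$ with $\det A=1$. Convexity of $u$ and the arithmetic–geometric mean inequality give

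$$\Delta_A\pi\ge\kappa:=d\,a^{-1/d}-\operatorname{tr}A\quad\text{in distributions on }U.\tag{15}$$

Let $x\in\operatorname{int}V$ be a point where $\bar\phi$ has a second-order expansion. By Alexandrov's theorem, almost every point qualifies. Put $\xi=\nabla\bar\phi(x)$. There is a finite convex combination, with positive weights and $x_i\in\overline U$, such that

$$x=\sum_i\lambda_ix_i,\qquad\bar\phi(x)=\sum_i\lambda_i\phi(x_i).$$

The tangent plane of $\bar\phi$ at $x$ lies above $\phi$ on $\overline U$ and touches it at each $x_i$. Set $t_i=\phi(x_i)/\bar\phi(x)$, so that $\sum_i\lambda_it_i=1$.

If $t_i>0$, then $x_i\in U$. At that point $\phi$ is touched from above by the plane and from below by a smooth hemisphere. Therefore

$$f_i(z):=t_i^{-1}\phi(x_i+t_iz)=\bar\phi(x)+\xi\cdot z+O(|z|^2).$$

Since $x+z=\sum_i\lambda_i(x_i+t_iz)$, concavity gives $\bar\phi(x+z)\ge\sum_{t_i>0}\lambda_it_if_i(z)$ for small $z$. The $f_i$ differ from one another by $O(|z|^2)$. Squaring thus yields

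$$\bar\pi(x+z)\ge\sum_{t_i>0}\lambda_it_i\;t_i^{-2}\pi(x_i+t_iz)-O(|z|^4),$$

with equality at $z=0$.

Each function $t_i^{-2}\pi(x_i+t_i\,\cdot)$ satisfies (15) near zero. Average over $z\in A^{1/2}D_r$ and use the mean-value inequality. The right side has average at least $\bar\pi(x)+\kappa r^2/(2d+4)-O(r^4)$. The left side has average $\bar\pi(x)+\Delta_A\bar\pi(x)\,r^2/(2d+4)+o(r^2)$. Hence $\operatorname{tr}(AD^2\bar u(x))\ge d\,a^{-1/d}$. Taking the infimum over $A$ gives $\det D^2\bar u(x)\ge1/a$.

**Volume.** The Monge–Ampère measure dominates its absolutely continuous part. By (14),

$$|Y|\ge|\partial\bar u(\operatorname{int}V)|\ge\int_V\det D^2\bar u\ge|V|/a.\qquad\square$$

### A.3 Proof of Theorem 1

**Nonsingular mobility.** Put $J=(I+\tau M)^{-1}$, $\Gamma=I+(\tau M)^{-1}$, and $a=\det(I+\tau M)>1$. Up to a function of $y$ alone,

$$\tfrac12|x|^2+\tfrac1{2\tau}c_M(x-y)=\tfrac12|\Gamma^{1/2}(x-Jy)|^2.$$

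Thus (1) is the projection of Lemma 7, with $Y=\Gamma^{1/2}JK$ and $K'=\Gamma^{-1/2}U$. Lemmas 7 and 8 give uniqueness, (a), and (c). The ball $D_R$ minimizes $F$ at its own mass and is therefore fixed by the update. Hence $K'\subset D_R$.

Let $p(x)=\pi(\Gamma^{1/2}x)$. This function is Lipschitz, semiconvex, and compactly supported. The map

$$\mathsf T(x)=J^{-1}(x+\Gamma^{-1}\nabla p)=x+\tau M(x+\nabla p)\tag{16}$$

pushes $\mathbf 1_{K'}$ to $\mathbf 1_K$. Almost everywhere in $K'$, its derivative $\tau M(\Gamma+D^2p)$ has nonnegative eigenvalues and determinant one. Its trace is therefore at least $d$, which gives $\Delta_Mp\ge-d$ a.e. in $K'$.

Outside $K'$ we have $D^2p=0$ a.e., and the singular part of $D^2p$ is nonnegative. So $\Delta_Mp+d\mathbf 1_{K'}\ge0$ as a measure. Testing with $p$ gives

$$\|\nabla_Mp\|_2^2\le d\int p\le C\|\nabla_Mp\|_2.$$

It follows that $\int_{K'}|\mathsf T(x)-x|^2\le C\tau^2$, which proves (5). Taylor expansion in $\int_K\zeta=\int_{K'}\zeta\circ\mathsf T$ gives (4) with $K'$ in the drift integral. Applying (5) to $Mx\cdot\nabla\zeta$ replaces that set by $K$.

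**Translations.** Order and volume preservation imply $|\mathsf R_{\tau,M}K\cap\mathsf R_{\tau,M}L|\ge|K\cap L|$. Define $\omega_K(r)=\sup_{|z|\le r}|K\setminus(K+z)|$. Taking $L$ to be a translate of $K$ gives

$$\omega_{K'}(r)\le\omega_K((1+d\tau)r).\tag{17}$$

**Singular mobility.** Let $M_\varepsilon=(1-\varepsilon)M+\varepsilon I$. By (17) and the Kolmogorov–Riesz theorem, the corresponding endpoints are precompact in $L^1$. The cost is jointly lower semicontinuous in $(M,z)$, and $c_{M_\varepsilon}\le c_M/(1-\varepsilon)$. Every limit is therefore a patch minimizing (1).

For uniqueness, average the optimal plans of two minimizers. The average is again optimal, so it is concentrated on a $c_M$-cyclically monotone set on which the cost is finite (Ambrosio et al., 2008, Theorem 6.1.4). On each translate of the range of $M$, this set is monotone and hence single-valued at almost every starting point. The average is thus induced by a map from $K$, and the two plans coincide.

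Properties (a), (c), (5), and (17) pass to the $L^1$ limit. A weak $L^2$ limit of the pressures gives the rest of (b). □

**Measurability.** Both $\mathsf R_{\tau,M}K$ and $p_{M,K}$ are unique minimizers of jointly lower semicontinuous functionals over weakly compact metrizable sets. They are therefore Borel in $(M,K)$. For fixed $K$ and $\tau$, the pairs $(M,p)$ allowed in (b) form a Borel set with nonempty weakly compact sections. We may thus choose that pressure measurably in $M$.

## B Effective Dynamics

We use the expanding sets $\Omega_t=e^tK_t$. Since $p_{M,\lambda K}(\lambda x)=\lambda^2p_{M,K}(x)$, equation (6) is equivalent to

$$\partial_t\mathbf 1_{\Omega_t}=\mathbb E\big[\Delta_Mp_{M,\Omega_t}+d\mathbf 1_{\Omega_t}\big].\tag{18}$$

### B.1 Contraction and uniqueness

Let $\eta\ge0$ be an even, smooth, compactly supported mollifier. Write $[f,h]=\int(\eta*f)\,h$.

**Lemma 9.** *For patches $K,L$ and $M\in\mathcal M$, put $p=p_{M,K}$ and $q=p_{M,L}$. Then $\Delta_Mp\ge-d\mathbf 1_{\{p>0\}}$, and*

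$$[\Delta_Mp,\mathbf 1_L]+[\Delta_Mq,\mathbf 1_K]\ge-d\,[\mathbf 1_K,\mathbf 1_L].\tag{19}$$

*Proof.* In this proof, $\nabla$ denotes $\nabla_M$. Let $P=\{p>0\}\subset K$ and $P'=\{q>0\}\subset L$. The gradients vanish a.e. outside these sets.

Let $\beta$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[\varepsilon,\infty)$. Test (3) with $\beta(p)\zeta$ for $\zeta\ge0$. Discarding the term with $\beta'$ and letting $\varepsilon\to0$ proves the first claim.

Now write $p=p(x)$, $q=q(y)$, and $\eta=\eta(x-y)$. For each $y\in P'$, test the equation for $p$ with $\beta(p-q)\eta$. For each $x$, test the equation for $q$ with $(\beta(p)-\beta(p-q))\eta$. Both tests vanish where the respective pressure vanishes. Integrating in the remaining variable and adding gives

$$\begin{aligned}d\iint\mathbf 1_{P'}\beta(p)\eta={}&\iint\mathbf 1_{P'}\beta'(p-q)\big(|\nabla p|^2+|\nabla q|^2\big)\eta\\&+\iint\mathbf 1_{P'}\beta(p-q)\,\nabla p\cdot\nabla_x\eta+\iint\big(\beta(p)-\beta(p-q)\big)\nabla q\cdot\nabla_y\eta.\end{aligned}$$

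In the second integral, substitute $\mathbf 1_{P'}\beta(p-q)=\beta(p-q)-\beta(p)+\mathbf 1_{P'}\beta(p)$. The middle term contributes zero, because $\int\nabla_x\eta\,dy=0$. Since $\nabla_x\eta=-\nabla_y\eta$, integration by parts gives

$$\iint\beta(p-q)\nabla p\cdot\nabla_x\eta=-\iint\beta(p-q)\nabla q\cdot\nabla_y\eta=-\iint\beta'(p-q)\,\nabla p\cdot\nabla q\;\eta.$$

Therefore

$$d\iint\mathbf 1_{P'}\beta(p)\eta=\iint\mathbf 1_{P'}\beta'(p-q)|\nabla p-\nabla q|^2\eta+\iint\beta(p)\big(\mathbf 1_{P'}\nabla p\cdot\nabla_x\eta+\nabla q\cdot\nabla_y\eta\big).$$

Discard the square and let $\varepsilon\to0$. This proves (19) with $P,P'$ in place of $K,L$. The first claim also gives

$$[\Delta_Mp,\mathbf 1_{L\setminus P'}]\ge-d\,[\mathbf 1_P,\mathbf 1_{L\setminus P'}],\qquad[\Delta_Mq,\mathbf 1_{K\setminus P}]\ge-d\,[\mathbf 1_{K\setminus P},\mathbf 1_{P'}].$$

Adding the three inequalities proves (19). □

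Take two solutions $K_t,L_t$, with expanding sets $\Omega_t,\Omega_t'$. Choose $\eta=\eta_1*\eta_1$ for an even mollifier $\eta_1$. Then $h(t)=[\mathbf 1_{\Omega_t},\mathbf 1_{\Omega'_t}]$ is the inner product of two locally Lipschitz curves in $L^2$. By (18) and (19), $h'\ge2dh-dh=dh$ a.e.

Integrating and shrinking the mollifier gives $|K_t\cap L_t|\ge|K_0\cap L_0|$. Equation (6) conserves volume. Contraction, preservation of inclusion, and uniqueness follow.

### B.2 Recovering the pressure

**Lemma 10.** *Let $K_t\subset D_R$, $t\le T$, be an $L^1$-continuous path of patches. Let $p_{t,M}\in H_M(K_t)$ be a measurable family with $\|\nabla_Mp_{t,M}\|_2$ bounded. Suppose that $\Delta_Mp_{t,M}+d\mathbf 1_{K_t}\ge0$ for a.e. $(t,M)$, and that (6) holds with $p_{t,M}$ in place of $p_{M,K_t}$. Then $p_{t,M}=p_{M,K_t}$ for a.e. $(t,M)$.*

*Proof.* Put $q_{t,M}(y)=e^{2t}p_{t,M}(e^{-t}y)$ and $\mu_{t,M}=\Delta_Mq_{t,M}+d\mathbf 1_{\Omega_t}\ge0$. Then $\partial_t\mathbf 1_{\Omega_t}=\mathbb E\mu_{t,M}$, so $\Omega_t$ increases.

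Fix a rational $s<T$ and let $\zeta_\varepsilon=\eta_\varepsilon*\mathbf 1_{\Omega_s}$, where $\eta_\varepsilon$ is a nonnegative approximate identity. Then

$$\int_s^T\mathbb E\langle\mu_{t,M},\zeta_\varepsilon\rangle\,dt=\int_{\Omega_T\setminus\Omega_s}\zeta_\varepsilon\longrightarrow0.$$

The integrand is nonnegative. Along a subsequence, $\langle\mu_{t,M},\zeta_\varepsilon\rangle\to0$ for a.e. $(t,M)$ with $t>s$.

At such a pair, take any bounded $u\in H_M(\Omega_s)$. Since $|\eta_\varepsilon*u|\le\|u\|_\infty\zeta_\varepsilon$, we get $\langle\mu_{t,M},\eta_\varepsilon*u\rangle\to0$. This says

$$\int\nabla_Mq_{t,M}\cdot\nabla_Mu=d\int u.$$

Truncation removes the boundedness assumption. For a.e. $(t,M)$, the identity therefore holds on the closure of $\bigcup_{s<t}H_M(\Omega_s)$.

For fixed $M$, consider the orthogonal complement of that closure in $H_M(\Omega_t)$. For different $t$, these complements are mutually orthogonal subspaces of the separable space $H_M(\Omega_T)$. All but countably many are zero. Hence $q_{t,M}=p_{M,\Omega_t}$ almost everywhere. □

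### B.3 Proof of Theorem 2

**Compactness.** Let $K_0\subset D_R$ and $\tau\le1$. All iterates lie in $D_R$. By (17), their translation moduli up to time $T+1$ are bounded by $\omega(r)=\omega_{K_0}(e^{d(T+1)}r)$, which tends to zero with $r$.

Sum (5) over the steps between times $s$ and $t$, with $\zeta=\eta_r*(\mathbf 1_{K^\tau(t)}-\mathbf 1_{K^\tau(s)})$. This gives

$$|K^\tau(t)\triangle K^\tau(s)|\le C\,\frac{|t-s|+\tau}{r}+4\omega(r).\tag{20}$$

The same argument shows that

$$\sup_{t\le T,\ M\in\mathcal M}|\mathsf R_{\tau,M}K^\tau(t)\,\triangle\,K^\tau(t)|\longrightarrow0.\tag{21}$$

These bounds hold for every realization. By the Kolmogorov–Riesz and Arzelà–Ascoli theorems, any sequence of realizations with $\tau\to0$ has a subsequence converging uniformly in $L^1$ to a continuous path of patches.

**Removing the sampling noise.** For a polynomial $\zeta$, the sums

$$Z_n=\sum_{k<n}\Big(\int_{K^\tau_{k+1}}\zeta-\mathbb E\Big[\int_{K^\tau_{k+1}}\zeta\,\Big|\,M_0,\dots,M_{k-1}\Big]\Big)$$

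form a martingale. Its increments are $O(\tau)$ by (5), so Doob's inequality gives $\mathbb E\max_{n\le T/\tau}Z_n^2=O(\tau)$.

From any sequence of step sizes tending to zero, select a summable subsequence. Almost surely, these maxima then tend to zero for all polynomials. Fix such a realization, and any further subsequence with a limit path $K_t$.

**The limit equation.** For every $M$, let $p^\tau_{t,M}$ be the pressure in Theorem 1(b) for the step from $K^\tau(t)$ with mobility $M$. Average (4) over $M$, use independence and $\mathbb EM=I$, and sum over steps:

$$\int_{K^\tau(t)}\zeta-\int_{K_0}\zeta=\int_0^t\Big(-\int_{K^\tau(s)}x\cdot\nabla\zeta+\iint p^\tau_{s,M}\,\Delta_M\zeta\,dx\,Q(dM)\Big)ds+o(1).$$

Pass to a weak limit $p^\tau\rightharpoonup p$ in $L^2(dt\,dQ\,dx)$. The bound on $\nabla_Mp^\tau$ persists. By (21), $p_{t,M}$ vanishes outside $K_t$ and satisfies $\Delta_Mp_{t,M}+d\mathbf 1_{K_t}\ge0$ for a.e. $(t,M)$. Polynomials are dense in $C^2(D_R)$, so Lemma 10 shows that $K_t$ solves (6).

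This proves existence. By Appendix B.1, all the subsequential limits coincide. We thus have almost sure convergence along the summable subsequence, and bounded convergence proves (7). Convexity passes to $L^1$ limits, so Theorem 1(c) gives its preservation.

**The population limit.** Solutions for different laws inherit the same moduli of continuity in space and time. They are therefore precompact.

Suppose $\mathbb E\|M-I\|\to0$, and put $\bar p_t=\mathbb Ep_{M,K_t}$. This function vanishes outside $K_t$ and is bounded in $L^2$. Both $\mathbb E\nabla_Mp_{M,K_t}-\nabla\bar p_t$ and $\mathbb E\Delta_Mp_{M,K_t}-\Delta\bar p_t$ tend to zero in distributions. By the first claim of Lemma 9, every limit satisfies the hypotheses of Lemma 10 with $Q=\delta_I$. Uniqueness identifies it as the population solution. □

## C Ellipsoids and the Estimator Law

### C.1 Proof of Theorem 3

The pressure of an ellipsoid is

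$$p_{M,K}(x)=\frac{d\,\big(1-(x-b)\cdot S^{-1}(x-b)\big)_+}{2\operatorname{tr}(MS^{-1})}.$$

Thus (6) is the continuity equation for the affine field

$$v(x)=-x+d\,\mathbb E\Big[\frac M{\operatorname{tr}(MS^{-1})}\Big]S^{-1}(x-b).$$

This field has zero divergence and transports the ellipsoid according to (8). Solutions of (8) are global, since $S_t\succeq e^{-2t}S_0$ and $\det S_t$ is constant.

Taking the trace in (8) shows that the flow determines $\mathbb E[1/\operatorname{tr}(MS^{-1})]$ for every $S\succ0$. Choose $S^{-1}=I-sX$ with $X$ symmetric. The Taylor coefficients of $\mathbb E[1/(d-s\operatorname{tr}(MX))]$ at $s=0$ give all moments of the bounded variable $\operatorname{tr}(MX)$. By the Cramér–Wold theorem, they determine $Q$.

Formula (16) holds for any fixed mobility $\bar M\succ0$, whatever its trace. Since $\int\nabla p=0$, each step multiplies the barycenter by $(I+\tau\bar M)^{-1}$. Matching $\dot b=-b$ forces $\bar M=I$. The preceding paragraph then forces $Q=\delta_I$.

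For (2), let $W=\sum_iZ_iZ_i^\top$. Its trace has the $\chi^2_{Bd}$ law and is independent of $W/\operatorname{tr}W$. For trace-free symmetric $X$, Gaussian fourth moments give $\mathbb E[W\operatorname{tr}(WX)]=2BX$. Hence

$$\mathbb E[\widehat M_B\operatorname{tr}(\widehat M_BX)]=\frac{2Bd^2}{Bd(Bd+2)}X=\frac{2d}{Bd+2}X.$$

The linearization of (8) is $\dot X=-2X+\frac2d\,\mathbb E[M\operatorname{tr}(MX)]$, which gives (9). □

## D Rank-One Geometry

### D.1 Proof of Theorem 4

A plan of finite cost keeps mass on lines parallel to $\theta$. Consider a chord with coordinate $s$ and midpoint $m$. The cheapest map to a given candidate is the monotone one, $s\mapsto s+f(s)$. The density bound prevents this map from shortening intervals, so $f$ is nondecreasing. Up to a constant, the objective on the chord is

$$\int\Big(sf(s)+\frac12\Big(1+\frac1{d\tau}\Big)f(s)^2\Big)ds.\tag{22}$$

Replace $f$ by its mean. The first term does not increase, by Chebyshev's inequality for monotone functions. The second decreases strictly unless $f$ is constant. The optimal constant is $-d\tau m/(1+d\tau)$, which proves (10).

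For $x\in\operatorname{int}K$, let $\ell(x,\theta)$ be the distance from $x$ to $\partial K$ in direction $\theta$. With $M=d\,\theta\theta^\top$, equation (3) reads $\partial_\theta^2p=-1$ on each chord, with zero boundary values. So

$$p_{M,K}=\tfrac12\ell(x,\theta)\ell(x,-\theta),\qquad M\nabla p_{M,K}=\tfrac d2\big(\ell(x,\theta)-\ell(x,-\theta)\big)\theta.$$

Average over $\theta$ and use polar coordinates centered at $x$:

$$\mathbb E[M\nabla p_{M,K}(x)]=\frac d{|\mathbb S^{d-1}|}\int_{\mathbb S^{d-1}}\ell(x,\theta)\,\theta\,d\theta=\frac d{|\mathbb S^{d-1}|}\int_K\frac{y-x}{|y-x|^d}\,dy=-d\,\nabla N*\mathbf 1_K(x).$$

The flux $M\nabla p_{M,K}$ vanishes outside $K$. Every $K_t$ is convex by Theorem 2, so substitution into (6) gives (11). □

### D.2 Proof of Proposition 5

Let $\nabla u$ be the Euclidean optimal map from $\mathbf 1_K$ to a candidate. Finite frozen cost requires $\nabla u(y)-y$ to be parallel to $\theta$ a.e. The sections of $K$ orthogonal to $\theta$ are connected, so $u-\frac12|y|^2$ depends only on $y\cdot\theta$. The map is therefore $y\mapsto y+f(y\cdot\theta)\theta$, with the same $f$ on every chord.

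Convexity of $u$ and the density bound again make $f$ nondecreasing. The objective is (22), with $ds$ replaced by the marginal of $\mathbf 1_K$ in direction $\theta$. The same two inequalities show that the minimizing $f$ is constant. □

### D.3 Proof of Theorem 6

Let $K_t$ be the flow of Theorem 4 starting from $K$. Set $1+s=e^{dt}$ and $y=e^tx$. The velocity $d\,\nabla N*\mathbf 1_{K_t}(x)-x$ in the variables $(t,x)$ becomes $(1+s)^{-1}\nabla N*\mathbf 1_{e^tK_t}(y)$ in the variables $(s,y)$. The density becomes $(1+s)^{-1}\mathbf 1_{e^tK_t}$. It solves (12), so the cited uniqueness theorem gives

$$(1+s)^{-1/d}\Phi_s(K)=K_t.$$

Theorem 2 now proves (a) and the first part of (b).

Run the scheme from finitely many convex bodies, using the same directions for all of them. By (7), there are a realization and a sequence $\tau\to0$ along which all these runs converge in $L^1$, uniformly on $[0,T]$. For convex bodies this implies Hausdorff convergence at each time.

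Minkowski addition and mixed volumes are continuous for that convergence. So are the other functionals in (c), because they are translation invariant, homogeneous, and monotone under inclusion. It therefore suffices to prove each remaining claim for one step $K\mapsto K^{\theta,\sigma}$ with $0<\sigma<1$.

In coordinates $\theta^\perp\times\mathbb R$,

$$K^{\theta,\sigma}=\Big\{\Big(z,\tfrac{1+\sigma}2r-\tfrac{1-\sigma}2r'\Big):(z,r),(z,r')\in K\Big\}.$$

Adding two such representations gives $K^{\theta,\sigma}+L^{\theta,\sigma}\subset(K+L)^{\theta,\sigma}$. This completes (b).

Shephard (1964) proved that mixed volumes are convex along shadow systems with a common direction. These include the families $K^{\theta,\sigma}$ for $\sigma\in[-1,1]$. The mixed volume is also even in $\sigma$, since changing the sign reflects every body in $\theta^\perp$. Its value at $\sigma$ is therefore at most its value at $1$. Centered balls are fixed, so this covers the intrinsic volumes.

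Finally, $K^{\theta,\sigma}$ is the continuous Steiner symmetral of $K$ at time $-\log\sigma$. That symmetrization preserves measure and inclusion. Applied to the superlevel sets of a nonnegative, compactly supported $H^1$ function, it does not increase the Dirichlet integral (Brock, 2000).

It therefore carries functions vanishing outside $K$ to equimeasurable functions vanishing outside $K^{\theta,\sigma}$, with no larger Dirichlet integral. It also carries functions that are at least one on $K$ to functions that are at least one on $K^{\theta,\sigma}$. The variational formulas for the first eigenvalue, torsional rigidity, and capacity give the rest of (c). □
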